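\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,float,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\title{A volume-independent Poincar\'e inequality and efficient sampling for dilute 1:1 electrolytes with hard cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study grand canonical Monte Carlo for the primitive model of a 1:1 electrolyte. Charges $\pm1$ in a three-dimensional cube $\Lambda$ with free boundary interact through the Coulomb potential, a hard core, and any finite-range pair potential that is bounded below. At every temperature, and for all activities below a threshold that does not depend on $\Lambda$, we prove a Poincar\'e inequality with constant $10$ for the insertion and deletion of single ions. Consequently, at any such fixed activity, the Metropolis algorithm and its splitting variant have relaxation time of order $|\Lambda|$ steps. With annealing they produce a sample of total variation error $\varepsilon$ in $\mathcal{O}(|\Lambda|^{3/2}\log^2(|\Lambda|/\varepsilon))$ steps. The proof splits the potential and assigns its singular part to an auxiliary gas of candidate sites. On fixed sites the remaining long-range part has a positive definite structure, and a maximum principle controls the sites themselves.
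\end{abstract}

\section{Introduction}\label{sec:intro}

Markov chain Monte Carlo is a standard tool for the equilibrium properties of many-body systems, and electrolytes are among its classical applications \cite{VC}. In the primitive model, ions with positions $x_i\in\R^3$ and charges $q_i=\pm1$ interact through
\begin{gather}\label{eq:pair}
\frac{\beta q_iq_j}{|x_i-x_j|}+\text{(a hard core and other short-range terms)}.
\end{gather}
This interaction is singular at short distances and not integrable at long distances. For singular kernels, Li, Xu and Zhao \cite{LXZ} and Li, Liu and Peng \cite{LLP} split the energy as $U=U_1+U_2$. They propose a move with the regular long-range part $U_1$ and accept it with the singular short-range part $U_2$. Random batches \cite{LLP,JLXZ} and hierarchical summation \cite{GJLZ} lower the cost of a move. Efficiency also depends on the number of moves. At fixed temperature and activity, does a bounded number of moves per ion decorrelate the system, however large it is?

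For continuum gases with integrable repulsive interactions the answer is yes at low activity, and the known range of activities has recently been enlarged \cite{BCC,BCDP,KKO,KVZ,GJMPPS}. For Coulomb gases whose charges all have one sign, functional inequalities uniform in the particle number are known in mean-field and related weak-coupling scalings \cite{BM,GLNW,Ros}. For dilute electrolytes, static screening was proved by Brydges and Federbush \cite{BF}; see \cite{FK} for insulating boundaries. We are not aware of a uniform spectral gap, or of any polynomial-time sampling guarantee, for \eqref{eq:pair} at a fixed positive activity.

There are two obstacles. First, the criteria in \cite{BCDP,KKO,GJMPPS} need a lower bound on the operator with kernel $1-e^{-\phi}$, where $\phi$ is the pair potential. Averaging this kernel over the two signs gives
\[
1-\cosh(\beta/r)\sim-\beta^2/(2r^2),
\]
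which is negative and not integrable in $\R^3$. No choice of small activity compensates for it in a large volume. Second, the electric potential is not bounded uniformly in the volume. In atypical configurations the ions behave locally like hard spheres at a huge activity, so a worst-case analysis of the hard core fails.

In this paper we overcome both obstacles. Our results concern the grand canonical ensemble in a cube $\Lambda$ with free boundary, under Assumption \ref{as} below. They hold at every temperature for activities $z\le z_*$, where $z_*>0$ depends on the temperature and the potentials but not on $\Lambda$.
\begin{enumerate}[(a)]
\item The Gibbs distribution satisfies a Poincar\'e inequality with constant $10$ (Theorem \ref{thm:PI}). No symmetry between the short-range interactions of the two species is required.
\item At fixed $z$, the Metropolis algorithm with single-ion insertions and deletions has relaxation time of order $|\Lambda|$ steps. The same is true of its splitting variant (Theorem \ref{thm:mix}).
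\item With annealing in the activity, either algorithm reaches total variation error $\varepsilon$ in $\mathcal{O}(|\Lambda|^{3/2}\log^2(|\Lambda|/\varepsilon))$ steps. Each step evaluates the energy of one ion, so the total cost is polynomial.
\end{enumerate}

Splitting is the main tool of the proof. We enlarge the set of ions to a random set of candidate sites, all of which interact through $U_2$. Given the sites, the singular part disappears. We then treat the removal of an anion and the insertion of a cation as the same kind of move, because both raise the charge by one. Two distant moves of this kind interact through $1-e^{-\beta/r}$, which has a positive definite continuation. This removes the first obstacle. For the second, we show that the mean potential given the sites obeys a Poisson--Boltzmann relation up to bounded errors. It can be large only when the density of sites is wrong on some large scale, and the sites leave such states quickly.

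Several ingredients come from earlier work. The Bochner identity for jump processes is taken from Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Its use with a positive definite kernel is due to Kondratiev, Kuna and Ohlerich \cite{KKO}; see also \cite{CCCYZ,GJMPPS}. We combine it with a duality argument of Helffer--Sj\"ostrand type \cite{HS}. Resampling inside a random superset resembles the domain sparsification of \cite{AD}. The Lyapunov argument follows \cite{BBCG}, and a different maximum principle was developed for the one-component gas in \cite{Th}.

Section \ref{sec:method} describes the model, the algorithm and the candidate sites. Section \ref{sec:theory} states and proves the main results. Section \ref{sec:ex} gives examples and the limits of the method. Two auxiliary lemmas are proved in the appendix.

\section{The splitting Monte Carlo method for electrolytes}\label{sec:method}

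\subsection{Gibbs distribution of the primitive model}

Let $\Lambda=[0,L]^3$ with $L\ge1$. An ion is a point $\xi=(x,q)$ of $S=\Lambda\times\{-1,1\}$, and $d\xi$ is Lebesgue measure times counting measure. A configuration is a finite set $\eta\subset S$. We write $\eta\pm\xi$ for the addition or removal of an ion, and $D_\xi f(\eta)=f(\eta+\xi)-f(\eta)$. The reference measure is given by $\int f\,d\eta=\sum_{n\ge0}\frac1{n!}\int_{S^n}f(\{\xi_1,\dots,\xi_n\})\,d\xi_1\cdots d\xi_n$. It satisfies
\begin{gather}\label{eq:mecke}
\int\sum_{\xi\in\eta}f(\eta-\xi,\xi)\,d\eta=\iint f(\eta,\xi)\,d\xi\,d\eta,\qquad
\int\sum_{\eta\subset X}f(\eta,X\setminus\eta)\,dX=\iint f(\eta,\omega)\,d\eta\,d\omega .
\end{gather}
The energy, in units of the temperature, is
\[
U(\eta)=\sum_{\xi\in\eta}V(\xi)+\sum_{\{\xi,\xi'\}\subset\eta}\phi(\xi,\xi'),\qquad
\phi(\xi,\xi')=\frac{\beta qq'}{|x-x'|}+v(\xi,\xi').
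\]

\begin{assumption}\label{as}
The Bjerrum length $\beta>0$ is arbitrary. The functions $V$ and $v$ are measurable and $v$ is symmetric. For some $M\ge1$,
\[
|V|\le M,\qquad v\ge-M,\qquad v=+\infty\ \text{ if }|x-x'|<1,\qquad v=0\ \text{ if }|x-x'|\ge M .
\]
\end{assumption}

The target is the Gibbs distribution at activity $z>0$,
\[
\mu(d\eta)=\Xi(z)^{-1}z^{|\eta|}e^{-U(\eta)}\,d\eta .
\]
Throughout, $C$ and $c$ are positive constants that depend only on $\beta$ and $M$, as do the constants in $\mathcal O(\cdot)$. Spreading each charge over a sphere of radius $1/2$ shows that the Coulomb energy of a configuration with mutual distances at least $1$ is at least $-\beta|\eta|$ \cite{Ons}. Hence $U(\eta)\ge-C|\eta|$ and
\begin{gather}\label{eq:Xi}
\log\Xi(z)\le Cz|\Lambda| .
\end{gather}

\subsection{The splitting and the algorithm}

In \cite{LXZ,LLP} the logarithmic singularity is removed by continuing the potential along its tangent line. We apply this device to the function $1-e^{-\beta/r}$.

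\begin{lemma}\label{lem:K}
Let $R>\beta$. Let $K(r)=1-e^{-\beta/r}$ for $r\ge R$, and continue $K$ to $[0,R]$ along its tangent at $R$. Then $x\mapsto K(|x|)$ is positive definite on $\R^3$, and $K(0)=1-(1-\beta/R)e^{-\beta/R}$.
\end{lemma}

The proof is in Appendix \ref{app}. Fix $R=\max(8\beta,M)$, so that $0<K\le K(0)\le1/4$. Put $G=-\log(1-K)$. Then $G$ is bounded, $G(r)=\beta/r$ for $r\ge R$, and
\begin{gather}\label{eq:GK}
0\le G(r)-K(r)\le K(r)^2\le C(1+r)^{-2}.
\end{gather}
Let $\phi_1(\xi,\xi')=qq'G(|x-x'|)$ and $\phi_2=\phi-\phi_1$. We split $U=U_1+U_2$ with
\[
U_1(\eta)=\sum_{\xi\in\eta}V(\xi)+\sum_{\{\xi,\xi'\}\subset\eta}\phi_1(\xi,\xi'),\qquad
U_2(\eta)=\sum_{\{\xi,\xi'\}\subset\eta}\phi_2(\xi,\xi').
\]
The potential $\phi_2$ contains the hard core, is bounded below, and vanishes at distances $\ge R$.

Call $X$ \emph{admissible} if $U_2(X)<\infty$. Subsets of an admissible set are admissible. An admissible set has at most $Cr^3$ points in any ball of radius $r\ge1$; we use this packing bound without further comment. It gives, for admissible $X$ and every $\xi$,
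\begin{gather}\label{eq:W}
W(\xi,X):=\sum_{\xi'\in X}\phi_2(\xi,\xi')\ge-C .
\end{gather}

Algorithm \ref{alg} is the general splitting scheme of \cite{LLP} applied to insertions and deletions. Its \emph{unsplit version} replaces Steps 1 and 2 by a single acceptance with probability $\min(1,\alpha e^{U(\eta)-U(\eta^*)})$. That is the usual lazy grand canonical Metropolis algorithm. Both chains are reversible for $\mu$ by \eqref{eq:mecke}.

\begin{algorithm}[H]
\caption{(One step of splitting grand canonical Monte Carlo)}\label{alg}
\begin{algorithmic}[1]
\State With probabilities $\frac12,\frac14,\frac14$, choose to stay, to insert or to delete. A deletion from $\eta=\emptyset$ is a stay.
\State To insert, draw $\xi$ uniformly from $S$, and set $\eta^*=\eta+\xi$ and $\alpha=2z|\Lambda|/(|\eta|+1)$.
\State To delete, draw $\xi$ uniformly from $\eta$, and set $\eta^*=\eta-\xi$ and $\alpha=|\eta|/(2z|\Lambda|)$.
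\State \textbf{Step 1} --- Keep the proposal with probability $\min(1,\alpha e^{U_1(\eta)-U_1(\eta^*)})$.
\State \textbf{Step 2} --- If it was kept, set $\eta\leftarrow\eta^*$ with probability $\min(1,e^{U_2(\eta)-U_2(\eta^*)})$.
\end{algorithmic}
\end{algorithm}

\subsection{A random batch of candidate sites}\label{subsec:sites}

The following construction is used only in the analysis. Let $\lambda>0$ and $\zeta=z/\lambda$. Given the ions $\eta$, we add a gas $\omega\subset S$ of \emph{vacant sites} with activity $\lambda$. They interact with each other and with the ions through $\phi_2$ alone. The logarithm of their partition function is
\[
H(\eta)=\log\int\lambda^{|\omega|}e^{U_2(\eta)-U_2(\eta\cup\omega)}\,d\omega .
\]
The joint law is
\begin{gather}\label{eq:joint}
\Xi(z)^{-1}z^{|\eta|}\lambda^{|\omega|}\exp\big[-\tilde U(\eta)-U_2(\eta\cup\omega)\big]\,d\eta\,d\omega,\qquad \tilde U:=U_1+H .
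\end{gather}
Its first marginal is exactly $\mu$. We write $\E$ for the expectation under \eqref{eq:joint}.

\begin{lemma}\label{lem:H}
If $\lambda$ is small enough, depending on $\beta$ and $M$, then
\[
|D_\xi H(\eta)|\le C\lambda,\qquad |D_\xi D_{\xi'}H(\eta)|\le C\lambda e^{-|x-x'|},
\]
whenever the configurations involved are admissible.
\end{lemma}

This is also proved in Appendix \ref{app}. Let $X=\eta\cup\omega$ be the set of all \emph{sites}, and let $\nu$ be its law. We list the sites as $\xi_i=(x_i,q_i)$. By \eqref{eq:mecke}, the conditional law of the ions given $X$ is
\begin{gather}\label{eq:pi}
\pi_X(\eta)\propto\zeta^{|\eta|}e^{-\tilde U(\eta)},\qquad\eta\subset X .
\end{gather}
We write $\E_X$, $\Var_X$ and $\Cov_X$ for its moments, and set
\[
\sigma_i=\mathbf 1_{\{\xi_i\in\eta\}},\qquad m_i=m_{\xi_i}(X)=\E_X\sigma_i,\qquad p_i=p_{\xi_i}(X)=1-m_i .
\]
Note that $\pi_X(\,\cdot\mid\sigma_i=0)=\pi_{X-\xi_i}$. Adding a vacant site $\xi$ multiplies the density \eqref{eq:joint} by
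\[
b(X,\xi):=\lambda e^{-W(\xi,X)}\le C\lambda .
\]
Therefore \eqref{eq:mecke} gives
\begin{gather}\label{eq:GNZ}
\E\sum_{\xi\in\omega}f(X-\xi,\xi)=\E\sum_ip_if(X-\xi_i,\xi_i)=\E\int b(X,\xi)f(X,\xi)\,d\xi .
\end{gather}

\section{Theoretical properties of the method}\label{sec:theory}

\subsection{Main results}

\begin{theorem}\label{thm:PI}
Under Assumption \ref{as} there is $z_*=z_*(\beta,M)\in(0,1]$ such that, for all $L\ge1$, $0<z\le z_*$ and $f\in L^2(\mu)$,
\begin{gather}\label{eq:PI}
\Var_\mu f\le10\,\E_\mu\sum_{\xi\in\eta}\min\Big\{1,\frac{e^{U(\eta)-U(\eta-\xi)}}{z}\Big\}\big(f(\eta)-f(\eta-\xi)\big)^2 .
\end{gather}
The same inequality holds with $U_1$ in place of $U$ inside the minimum.
\end{theorem}

\begin{remark}
Bounding the minimum by $1$ shows that the continuous-time Glauber dynamics with unit death rate has spectral gap at least $1/10$. Taking $f=|\eta|$ gives the compressibility bound
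\begin{gather}\label{eq:comp}
\Var_\mu|\eta|\le10\,\E_\mu|\eta|\le C|\Lambda| .
\end{gather}
\end{remark}

\begin{theorem}\label{thm:mix}
Under the hypotheses of Theorem \ref{thm:PI}, let $0<\varepsilon<1/2$. The following hold for Algorithm \ref{alg} and for its unsplit version.
\begin{enumerate}[(i)]
\item The spectral gap lies between $c/|\Lambda|$ and $C/(z|\Lambda|)$.
\item Started from $\emptyset$, the chain is within $\varepsilon$ of $\mu$ in total variation after $C|\Lambda|(|\Lambda|+\log(1/\varepsilon))$ steps.
\item If the chain starts from $\emptyset$ and the activity is raised to $z$ along a suitable geometric sequence, then $C|\Lambda|^{3/2}\log^2(|\Lambda|/\varepsilon)$ steps suffice.
\end{enumerate}
\end{theorem}

In the proofs we first choose $\lambda$ small depending on $\beta$ and $M$. We then require $\zeta\le\zeta_*$, where $\zeta_*\le1$ depends on $\beta$, $M$ and $\lambda$, and set $z_*=\lambda\zeta_*$. All lemmas below are stated under this convention. Constants $C_\lambda$ may also depend on $\lambda$. No constant depends on $L$, $\zeta$ or the configuration.

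\subsection{The charges on a fixed set of sites}

The first lemma holds in an arbitrary external field. Here $\Var_i$ is the variance in $\sigma_i$ given the other occupation variables, and
\[
\Phi_x(\eta)=\sum_{\xi_i\in\eta}q_iG(|x-x_i|).
\]

\begin{lemma}\label{lem:fixed}
Let $X$ be admissible, let $\theta_i\in\R$ be arbitrary, and let $\pi(\eta)\propto\exp[-\tilde U(\eta)+\sum_i\theta_i\sigma_i]$ for $\eta\subset X$. For every $f$ and every $x\in\R^3$,
\begin{gather}
\Var_\pi f\le2\sum_i\E_\pi\Var_if,\label{eq:AT}\\
\Var_\pi\Phi_x\le C .\label{eq:varPhi}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1} --- An auxiliary dynamics.

Let $\tau_i=\sigma_i$ if $q_i=1$, and $\tau_i=1-\sigma_i$ if $q_i=-1$. The charge $q_i\sigma_i$ equals $\tau_i$ up to an additive constant. Hence
\[
U_1=\sum_{i<j}G(|x_i-x_j|)\,\tau_i\tau_j+\text{an affine function of }\tau .
\]
Let $A_i$ be the $\pi$-reversible generator that lowers $\tau_i$ from $1$ to $0$ at rate $1$. It raises $\tau_i$ at the rate $r_i$ equal to the conditional odds of $\tau_i=1$. Let $A=\sum_iA_i$. For a function $u$, put $J_i=\mathbf 1_{\{\tau_i=0\}}A_iu$.

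Fix $i\ne j$ and all other coordinates. The four states $(\tau_i,\tau_j)=00,10,01,11$ have weights $\pi_{00}\cdot(1,r_i,r_j,\kappa_{ij}r_ir_j)$. Here the rates are taken in the state $00$, and
\[
\kappa_{ij}=\exp\big[-G(|x_i-x_j|)-q_iq_jD_{\xi_i}D_{\xi_j}H(\eta\setminus\{\xi_i,\xi_j\})\big].
\]
Write $a=u_{10}-u_{00}$, $a'=u_{01}-u_{00}$ and $\delta=u_{11}-u_{10}-u_{01}+u_{00}$. The four states contribute
\[
\pi_{00}r_ir_j\Big[aa'+\kappa_{ij}\big(-a(a'+\delta)-(a+\delta)a'+(a+\delta)(a'+\delta)\big)\Big]
=\pi_{00}r_ir_j\big[(1-\kappa_{ij})aa'+\kappa_{ij}\delta^2\big]
\]
to $\E_\pi[A_iu\,A_ju]$. Thus $\E_\pi[A_iu\,A_ju]\ge\E_\pi[(1-\kappa_{ij})J_iJ_j]$.

Let $K_{ij}=K(|x_i-x_j|)$, including $i=j$. By Lemma \ref{lem:H}, $|1-\kappa_{ij}-K_{ij}|\le C\lambda e^{-|x_i-x_j|}$ for $i\neq j$. For small $\lambda$ these bounds have row sums at most $1/4$. Also $K_{ii}\le1/4$ and $J_i^2\le(A_iu)^2$. Summing over $i$ and $j$ gives
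\begin{gather}\label{eq:boch1}
\E_\pi(Au)^2\ge\frac12\sum_i\E_\pi(A_iu)^2+\E_\pi\sum_{i,j}K_{ij}J_iJ_j .
\end{gather}
The last term is nonnegative by Lemma \ref{lem:K}.

\textbf{Step 2} --- Duality.

The chain is finite and irreducible, so we can solve $-Au=f-\E_\pi f$. The left side of \eqref{eq:boch1} is then $\Var_\pi f$. Each $A_iu$ has conditional mean zero given the other coordinates. Hence
\[
\Var_\pi f=-\sum_i\E_\pi[fA_iu]\le\Big(\sum_i\E_\pi\Var_if\Big)^{1/2}\big(2\Var_\pi f\big)^{1/2},
\]
which is \eqref{eq:AT}.

Now take $f=\sum_iK(|x-x_i|)\tau_i$. Reversibility gives $-\E_\pi[fA_iu]=K(|x-x_i|)\E_\pi J_i$. By the Cauchy--Schwarz inequality for the kernel $K$, and by \eqref{eq:boch1},
\[
\Var_\pi f=\E_\pi\sum_iK(|x-x_i|)J_i\le\Big(K(0)\,\E_\pi\sum_{i,j}K_{ij}J_iJ_j\Big)^{1/2}\le\big(K(0)\Var_\pi f\big)^{1/2}.
\]
So $\Var_\pi f\le K(0)$. By \eqref{eq:GK} and \eqref{eq:AT}, $\Var_\pi(\Phi_x-f)\le C\sum_i(1+|x-x_i|)^{-4}\le C$. This proves \eqref{eq:varPhi}.
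\end{proof}

\subsection{Estimates of the mean potential}

Fix a smooth radial probability density $\vartheta$ supported in the open ball $B(0,1/2)$, and let $g=\vartheta*|\cdot|^{-1}$. Then $-\Delta g=4\pi\vartheta$, and $g$ is radially nonincreasing. Moreover $g(y)=1/|y|$ for $|y|\ge1/2$, and $|\nabla g(y)|\le C(1+|y|)^{-2}$. For admissible $X$ define the mean potential
\[
\psi_X(y)=\beta\sum_iq_im_i\,g(y-x_i),\qquad\text{so that}\qquad-\Delta\psi_X=4\pi\beta\sum_iq_im_i\,\vartheta(\cdot-x_i).
\]
The functions $\vartheta(\cdot-x_i)$ have disjoint supports, so $|\Delta\psi_X|\le C$. The next lemma is a Poisson--Boltzmann relation with a bounded error.

\begin{lemma}\label{lem:PB}
Let $X'=X+\xi$ be admissible, with $\xi=(x,q)$. For both $\psi=\psi_X$ and $\psi=\psi_{X'}$,
\begin{gather}\label{eq:PB}
\Big|\log\frac{m_\xi(X')}{p_\xi(X')}-\log\zeta+q\psi(x)\Big|\le C .
\end{gather}
\end{lemma}

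\begin{proof}
Let $\hat\Phi=\Phi_x-\E_X\Phi_x$. The second derivative of $t\mapsto\log\E_Xe^{t\hat\Phi}$ is the variance of $\Phi_x$ under a measure covered by Lemma \ref{lem:fixed}. Therefore
\begin{gather}\label{eq:subG}
1\le\E_Xe^{t\hat\Phi}\le e^{Ct^2},\qquad t\in\R .
\end{gather}
By \eqref{eq:pi}, $m_\xi(X')/p_\xi(X')=\zeta\,\E_Xe^{-D_\xi\tilde U}$. By Lemma \ref{lem:H}, $D_\xi\tilde U=q\Phi_x+\mathcal O(1)$. So the logarithm of these odds is $\log\zeta-q\,\E_X\Phi_x+\mathcal O(1)$. The function $G(|\cdot|)-\beta g$ is bounded and vanishes outside $B(0,R)$. Hence $\E_X\Phi_x=\psi_X(x)+\mathcal O(1)$, and likewise for $X'$.

It remains to compare $\E_{X'}\Phi_x$ with $\E_X\Phi_x$. If $\xi$ is vacant, the other sites have law $\pi_X$. If $\xi$ is occupied, their law has density at most $Ce^{|\hat\Phi|}$ with respect to $\pi_X$. By \eqref{eq:subG},
\[
|\E_{X'}\Phi_x-\E_X\Phi_x|\le G(0)+C\,\E_X\big[|\hat\Phi|e^{|\hat\Phi|}\big]\le C .\qedhere
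\]
\end{proof}

Fix a point $x\in\Lambda$. We measure the density of sites around $x$ on the scales
\[
\cR=\{2^kr_0:\ k=0,1,2,\dots\}\cap[0,L],\qquad r_0=\zeta^{-1/2}.
\]
The set $\cR$ may be empty. For fixed $\lambda$, $r_0$ is of the order of the Debye length. Let $\chi$ be a fixed smooth function with $\mathbf 1_{B(0,1/2)}\le\chi\le\mathbf 1_{B(0,1)}$. Put $\chi_r(y)=\chi((y-x)/r)$ and $I_r=\int_\Lambda\chi_r$. Since $\Lambda$ is a cube, $cr^3\le I_r\le Cr^3$ for $r\in\cR$. Define $Y_r=(Y_{r,1},Y_{r,-1})\in\R^2$ by
\[
Y_{r,q}(X)=\frac1{\lambda I_r}\sum_{i:\,q_i=q}\chi_r(x_i)-1 .
\]
Call $r\in\cR$ \emph{bad} if $|Y_r|>1/2$. Let $\cB_x$ be the set of $X$ that have a bad scale. Let $\rho=\rho(X)$ be the largest bad scale, with $\rho=r_0$ if there is none.

\begin{lemma}\label{lem:max}
For every admissible $X$ and every $s\ge\rho(X)$,
\[
\sup_{B(x,2s)}|\psi_X|\le\log(\zeta s^2)+C_\lambda .
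\]
\end{lemma}

\begin{proof}
We bound $u=-\psi_X$ from above. The bound on $\psi_X$ follows by exchanging the two signs. Note that $\zeta s^2\ge1$. Write $t=|y-x|$.

\textbf{Step 1} --- A barrier built from the positive sites.

A scale $r\in\cR$ with $r>s$ is not bad. So $n_r:=\sum_{q_i=1}\chi_r(x_i)\ge c\lambda r^3$. Put
\[
P_r(y)=\frac r{n_r}\sum_{q_i=1}\chi_r(x_i)g(y-x_i),\qquad Q(y)=\sum_{r\in\cR,\ r>s}\big(P_r(x)-P_r(y)\big).
\]
We have $P_r(x)\ge1$, and $P_r(y)\le1/2$ when $t\ge3r$. Also $|\nabla P_r|\le C_\lambda/r$ everywhere, because $\sum_{x_i\in B(x,r)}(1+|y-x_i|)^{-2}\le Cr$.

Thus each term of $Q(y)$ with $r\le t/3$ is at least $1/2$. The terms with $r>t/3$ have total absolute value at most $\sum_{r>t/3}C_\lambda t/r\le C_\lambda$. If $t\le3L$, there are at least $\log_2(t/3s)-1$ terms of the first kind. If $t\le2s$, there are none. Define
\[
\Theta(y)=8Q(y)+(1+t^2/s^2)^{-1/2}+C_\lambda' .
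\]
Since $4/\log2>5$, we can choose the constant $C'_\lambda$ so that
\begin{gather}\label{eq:Theta}
\Theta\ge0\ \text{ on }\R^3,\qquad\Theta\ge5\log(1+t/s)\ \text{ for }t\le3L,\qquad\Theta\le C_\lambda\ \text{ for }t\le2s .
\end{gather}
The middle term of $\Theta$ has Laplacian $-3s^{-2}(1+t^2/s^2)^{-5/2}$, and $\sum_{r>s}r/n_r\le C_\lambda s^{-2}\le C_\lambda\zeta$. Hence $|\Delta\Theta|\le C_\lambda$ and
\begin{gather}\label{eq:lapTheta}
\Delta\Theta(y)\le C_\lambda\zeta\sum_{q_i=1}\vartheta(y-x_i)-3s^{-2}(1+t/s)^{-5}.
\end{gather}

\textbf{Step 2} --- The touching point.

Let $\gamma=\sup(u-\Theta)$. By \eqref{eq:Theta} it suffices to prove $\gamma\le\log(\zeta s^2)+C_\lambda$, and we may assume $\gamma>0$. Since $u\to0$ at infinity and $\Theta\ge0$, the supremum is attained at a point $y$. There $\Delta u\le\Delta\Theta$, so
\begin{gather}\label{eq:touch}
4\pi\beta\sum_iq_im_i\vartheta(y-x_i)\le C_\lambda\zeta\sum_{q_i=1}\vartheta(y-x_i)-3s^{-2}(1+t/s)^{-5}.
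\end{gather}
It follows that $\vartheta(y-x_i)>0$ for some index $i$, and this index is unique.

The function $\gamma+\Theta-u$ is nonnegative, vanishes at $y$, and has Laplacian bounded by $C_\lambda$. On $B(y,1)$ it therefore differs by at most $C_\lambda$ from a nonnegative harmonic function. By Harnack's inequality it is at most $C_\lambda$ on $B(y,1/2)$. In particular,
\[
u(x_i)\ge\gamma+\Theta(x_i)-C_\lambda .
\]

Suppose $q_i=1$. Then \eqref{eq:touch} gives $m_i\le C_\lambda\zeta$, so $m_i/p_i\le2C_\lambda\zeta$ for small $\zeta$. On the other hand, $m_i/p_i\ge c\zeta e^{u(x_i)}$ by \eqref{eq:PB}. Hence $\gamma\le C_\lambda$.

Suppose $q_i=-1$. Then \eqref{eq:touch} gives $m_i\ge cs^{-2}(1+t/s)^{-5}$. By \eqref{eq:PB}, \eqref{eq:Theta} and $|x_i-y|<1/2$,
\[
m_i\le C\zeta e^{-u(x_i)}\le C_\lambda\zeta e^{-\gamma}(1+t/s)^{-5}.
\]
Hence $e^\gamma\le C_\lambda\zeta s^2$.
\end{proof}

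Lemmas \ref{lem:PB} and \ref{lem:max}, with $s=r_0$, give
\begin{gather}\label{eq:good}
m_\xi(X+\xi)\le C_\lambda\zeta+\mathbf 1_{\cB_x}(X),\qquad\xi=(x,q).
\end{gather}
We also need to know that most sites are vacant even when $X\in\cB_x$.

\begin{lemma}\label{lem:vacant}
For every admissible $X$ and every $r\in\cR$ with $r\ge\sqrt{\rho(X)}$,
\[
\sum_i\chi_r(x_i)m_i\le C_\lambda\zeta^{1/3}r^3 .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_X$ and $\ell=1+\sup_{B(x,2r)}|\psi|$. Lemma \ref{lem:max} with $s=r^2$ gives $\ell\le C_\lambda+4\log r$. Integration by parts gives
\[
4\pi\beta\sum_iq_im_i\int\chi_r\psi\,\vartheta(\cdot-x_i)=\int\chi_r|\nabla\psi|^2-\frac12\int\psi^2\Delta\chi_r\ge-Cr\ell^2 .
\]
By the mean value property, $\int\psi\,\vartheta(\cdot-x_i)=\psi(x_i)+\mathcal O(1)$. Replacing $\chi_r$ by $\chi_r(x_i)$ costs $\mathcal O(\ell/r)$ for each of the $\mathcal O(r^3)$ relevant sites. Moreover $q_i\psi(x_i)\le\log(\zeta/m_i)+C$ by \eqref{eq:PB}. Thus, for some $C_1=C_1(\beta,M)$,
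\[
\sum_i\chi_r(x_i)\,m_i\big(\log(m_i/\zeta)-C_1\big)\le C(r\ell^2+r^2\ell).
\]
For all $m>0$ we have $m(\log(m/\zeta)-C_1)\ge m-e^{C_1}\zeta$. Hence
\[
r^{-3}\sum_i\chi_r(x_i)m_i\le C\big(\zeta+\ell/r+\ell^2/r^2\big).
\]
Finally, $\ell/r\le C_\lambda r^{-2/3}\le C_\lambda\zeta^{1/3}$.
\end{proof}

\subsection{The dynamics of the sites}

Consider the generator
\[
\cL F(X)=\int b(X,\xi)D_\xi F(X)\,d\xi+\sum_ip_i\big(F(X-\xi_i)-F(X)\big).
\]
By \eqref{eq:GNZ} it is reversible for $\nu$, with Dirichlet form
\[
\cE(F)=\E\int b(X,\xi)(D_\xi F)^2\,d\xi=\E\sum_ip_i\big(F(X-\xi_i)-F(X)\big)^2 .
\]
For a fixed $\xi=(x,q)$, let $\nu_\xi(dX)=b(X,\xi)\nu(dX)$. Let $\cL_\xi$ be the generator with birth rates $b(X+\xi,\xi')$ and with the same death rates $p_{\xi_i}(X)$ as $\cL$. The product
\[
b(X,\xi)\,b(X+\xi,\xi')=b(X,\xi)\,b(X,\xi')\,e^{-\phi_2(\xi,\xi')}
\]
is symmetric in $\xi$ and $\xi'$. Together with \eqref{eq:GNZ}, this shows that $\cL_\xi$ is reversible for $\nu_\xi$. Its Dirichlet form is
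\[
\cE_\xi(u)=\iint b(X+\xi,\xi')(D_{\xi'}u)^2\,d\xi'\,d\nu_\xi .
\]

\begin{lemma}\label{lem:exit}
For every $\xi=(x,q)\in S$ and every bounded measurable $u$,
\[
\int_{\cB_x}u^2\,d\nu_\xi\le C_\lambda\sqrt\zeta\,\Big(\int u^2\,d\nu_\xi+\cE_\xi(u)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1} --- The drift of $Y_r$.

For $r\in\cR$ and $q'=\pm1$,
\[
\cL_\xi Y_{r,q'}+Y_{r,q'}=\frac1{\lambda I_r}\Big[\int_\Lambda\chi_r(y)\big(b(X+\xi,(y,q'))-\lambda\big)\,dy+\sum_{q_i=q'}\chi_r(x_i)m_i\Big].
\]
The birth rate is at most $C\lambda$. It equals $\lambda$ unless $y$ is within distance $R$ of a point of $X+\xi$. So the integral has absolute value at most $C\lambda(\sum_i\chi_r(x_i)+r^2)$. Also $\sum_i\chi_r(x_i)\le2\lambda I_r(1+|Y_r|)$. For $r\ge\sqrt\rho$, Lemma \ref{lem:vacant} now gives
\begin{gather}\label{eq:drift}
|\cL_\xi Y_r+Y_r|\le C\lambda(1+|Y_r|)+C_\lambda\zeta^{1/3}\le\frac{1+|Y_r|}{10},
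\end{gather}
once $\lambda$ and then $\zeta$ are small. For every $r\in\cR$ we have the cruder bound $|Y_r|+|\cL_\xi Y_r|\le C_\lambda$. The jumps of $Y_r$ have size at most $C_\lambda r^{-3}$ and total rate at most $Cr^3$.

\textbf{Step 2} --- A Lyapunov function.

Let $w(Y)=(|Y|-1/4)_+^2$. Its gradient is $2$-Lipschitz, so
\[
\cL_\xi[w(Y_r)]\le\nabla w(Y_r)\cdot\cL_\xi Y_r+C_\lambda r^{-3}.
\]
The first term on the right is always at most $C_\lambda$. If $r\ge\sqrt\rho$, it is at most $-|Y_r|(|Y_r|-1/4)_+$ by \eqref{eq:drift}. This is nonpositive, and it is at most $-1/8$ when $r$ is bad. No scale lies below $\sqrt\rho$ when $X\notin\cB_x$. Therefore $\Psi=\sum_{r\in\cR}r\,w(Y_r)$ satisfies
\begin{gather}\label{eq:lyap}
\cL_\xi\Psi\le C_\lambda+\big(C_\lambda\sqrt\rho-\rho/8\big)\mathbf 1_{\cB_x}\le C_\lambda-\frac{r_0}{16}\mathbf 1_{\cB_x}
\end{gather}
for small $\zeta$. Let $\Gamma(X)$ be the integral of the squared jump of $\Psi$ against all jump rates out of $X$. By Minkowski's inequality, $\sqrt\Gamma\le C_\lambda\sum_{r\in\cR}r\cdot r^{-3/2}\le C_\lambda$. Reversibility and the Cauchy--Schwarz inequality give
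\[
-\int u^2\cL_\xi\Psi\,d\nu_\xi=\iint b(X+\xi,\xi')\,D_{\xi'}(u^2)\,D_{\xi'}\Psi\,d\xi'\,d\nu_\xi\le\cE_\xi(u)^{1/2}\Big(2\int u^2\Gamma\,d\nu_\xi\Big)^{1/2}.
\]
Combining this with \eqref{eq:lyap} and $r_0=\zeta^{-1/2}$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sites}
For every $F\in L^2(\nu)$, we have $\Var_\nu F\le2\,\cE(F)$.
\end{lemma}

\begin{proof}
Let $F$ be bounded. On the joint space \eqref{eq:joint} define
\[
T_+=\int b(X,\xi)D_\xi F(X)\,d\xi,\qquad T_-=\sum_{\xi\in\omega}D_\xi F(X-\xi).
\]
Then $\cL F=\E_X[T_+-T_-]$, and $T_+$ depends only on $X$. Hence
\begin{gather}\label{eq:twoscale}
\E(\cL F)^2=\E(T_+-T_-)^2-\E\Var_XT_- .
\end{gather}

\textbf{Step 1} --- The first term of \eqref{eq:twoscale}.

Write $a=D_\xi F$, $a'=D_{\xi'}F$, $\delta=D_\xi D_{\xi'}F$, $b=b(X,\xi)$ and $b'=b(X,\xi')$. We have $\E T_+^2=\E\iint bb'aa'$. Applying \eqref{eq:mecke} to one or two vacant sites gives
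\[
\E T_+T_-=\E\iint bb'e^{-\phi_2}a(a'+\delta),\qquad
\E T_-^2=\cE(F)+\E\iint bb'e^{-\phi_2}(a+\delta)(a'+\delta).
\]
Symmetrizing in $\xi$ and $\xi'$, we obtain the Bochner identity
\[
\E(T_+-T_-)^2=\cE(F)+\mathcal H+\E\iint bb'(1-e^{-\phi_2})aa',
\]
where
\[
\mathcal H=\E\iint bb'e^{-\phi_2}\delta^2=\int\cE_\xi(D_\xi F)\,d\xi .
\]
Since $\int b'|1-e^{-\phi_2}|\,d\xi'\le C\lambda$, the last term of the identity is at least $-C\lambda\,\cE(F)$.

\textbf{Step 2} --- The second term of \eqref{eq:twoscale}.

Given $X$, the variable $T_-=\sum_i(1-\sigma_i)D_{\xi_i}F(X-\xi_i)$ is affine in $\sigma$. Also $\E_X\Var_i\sigma_i\le m_ip_i$. By \eqref{eq:AT} and \eqref{eq:GNZ},
\[
\E\Var_XT_-\le2\,\E\sum_im_ip_i\big(D_{\xi_i}F(X-\xi_i)\big)^2=2\iint m_\xi(X+\xi)(D_\xi F)^2\,d\nu_\xi\,d\xi .
\]
By \eqref{eq:good} and Lemma \ref{lem:exit} with $u=D_\xi F$, this is at most $C_\lambda\sqrt\zeta\,(\cE(F)+\mathcal H)$.

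The two steps give $\E(\cL F)^2\ge\frac12\cE(F)$ when $\lambda$ and then $\zeta$ are small. The total jump rate is at most $C|\Lambda|$, so $\cL$ is a bounded self-adjoint operator on $L^2(\nu)$. The inequality extends to all of $L^2(\nu)$ and shows that $-\cL$ has no spectrum in $(0,1/2)$. If $\cE(F)=0$, induction on $|X|$ gives $F=F(\emptyset)$ almost surely. So the kernel consists of the constants, and the lemma follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:PI}]
By truncation we may assume that $f$ is bounded. Let $F(X)=\E_Xf$ and $c_i=F(X-\xi_i)-F(X)$. Since $\pi_{X-\xi_i}=\pi_X(\,\cdot\mid\sigma_i=0)$, we have $p_ic_i=\Cov_X(f,1-\sigma_i)$. By \eqref{eq:AT},
\[
\sum_ip_ic_i^2=\Cov_X\Big(f,\sum_ic_i(1-\sigma_i)\Big)\le(\Var_Xf)^{1/2}\Big(2\sum_ip_ic_i^2\Big)^{1/2}.
\]
Hence $\cE(F)\le2\,\E\Var_Xf$. By Lemma \ref{lem:sites} and \eqref{eq:AT},
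\[
\Var_\mu f=\E\Var_Xf+\Var_\nu F\le5\,\E\Var_Xf\le10\,\E\sum_i\Var_if .
\]
The conditional odds of occupying $\xi_i$ are $\zeta e^{-D_{\xi_i}\tilde U}$. Therefore
\[
\E\sum_i\Var_if=\E_\mu\sum_{\xi\in\eta}\frac{(f(\eta)-f(\eta-\xi))^2}{1+\zeta e^{-D_\xi\tilde U(\eta-\xi)}} .
\]
The reciprocal of the denominator is at most $\min\{1,\lambda z^{-1}e^{D_\xi\tilde U(\eta-\xi)}\}$. By Lemma \ref{lem:H} and \eqref{eq:W}, $D_\xi\tilde U\le\min(D_\xi U,D_\xi U_1)+C$. Both inequalities of the theorem follow once $\lambda e^C\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Write $N=|\eta|\le C|\Lambda|$, and let $P$ be the transition kernel. By reversibility, its Dirichlet form is
\[
\E_\mu\sum_{\xi\in\eta}P(\eta,\eta-\xi)\big(f(\eta)-f(\eta-\xi)\big)^2 .
\]

(i) For Algorithm \ref{alg}, \eqref{eq:W} gives
\[
P(\eta,\eta-\xi)=\frac14\min\Big\{\frac1N,\frac{e^{D_\xi U_1(\eta-\xi)}}{2z|\Lambda|}\Big\}\min\{1,e^{W(\xi,\eta-\xi)}\}\ge\frac c{|\Lambda|}\min\Big\{1,\frac{e^{D_\xi U_1(\eta-\xi)}}z\Big\}.
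\]
The unsplit version satisfies the same lower bound with $U$ in place of $U_1$. By Theorem \ref{thm:PI}, the gap is at least $c/|\Lambda|$.

For the upper bound, choose at least $c|\Lambda|$ unit cubes in $\Lambda$ at mutual distances at least $M$. Restrict $\Xi$ to configurations in these cubes with at most one ion in each. The Coulomb energy has mean zero over the signs, so Jensen's inequality gives
\[
\log\Xi(z)\ge c|\Lambda|\log(1+2ze^{-M})\ge cz|\Lambda| .
\]
The function $\log\Xi$ is convex in $\log z$, with derivative $\E_\mu N$. By \eqref{eq:Xi}, for a small constant $t>0$,
\[
\log(1/t)\,\E_\mu N\ge\log\Xi(z)-\log\Xi(tz)\ge cz|\Lambda| .
\]
The gap is at most $1$, so we may assume that $z|\Lambda|$ is large. Then $\mu(\{\emptyset\})<1/2$. By continuity, some slab $[0,l]\times[0,L]^2$ is empty with probability exactly $1/2$. The indicator of this event has variance $1/4$, and from any state at most one deletion changes it. Its Dirichlet form is thus at most $\E_\mu[N^{-1}\mathbf 1_{\{N\ge1\}}]$. By \eqref{eq:comp} and Chebyshev's inequality this is at most $C/\E_\mu N\le C/(z|\Lambda|)$.

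(ii) The chain is lazy, so each step contracts centered densities in $L^2(\mu)$ by a factor $1-c/|\Lambda|$. The point mass at $\emptyset$ has a density of squared norm $\Xi(z)\le e^{C|\Lambda|}$.

(iii) We use the usual annealing argument; see for example \cite{SVV}. Let $\delta=|\Lambda|^{-1/2}$ and $n=\lceil\delta^{-1}\log(C|\Lambda|/\varepsilon)\rceil$. Let $\mu_k$ be the Gibbs distribution at activity $z_k=ze^{-(n-k)\delta}$, for $0\le k\le n$. By \eqref{eq:Xi}, the point mass at $\emptyset$ is within $\varepsilon/2$ of $\mu_0$. The second derivative of $\log\Xi$ in $\log z$ is the variance of $N$, so \eqref{eq:comp} gives
\[
\Big\|\frac{d\mu_k}{d\mu_{k+1}}\Big\|_{L^2(\mu_{k+1})}^2=\frac{\Xi(z_ke^{-\delta})\,\Xi(z_ke^{\delta})}{\Xi(z_k)^2}\le e^{C\delta^2|\Lambda|}\le C .
\]
Hence $C|\Lambda|\log(2n/\varepsilon)$ steps at activity $z_{k+1}$ carry $\mu_k$ to within $\varepsilon/(2n)$ of $\mu_{k+1}$. Markov kernels do not increase total variation distance, so these errors add up to at most $\varepsilon/2$. The total number of steps is at most $C|\Lambda|^{3/2}\log^2(|\Lambda|/\varepsilon)$.
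\end{proof}

\section{Examples and discussion}\label{sec:ex}

\subsection{Primitive model electrolytes}

The restricted primitive model is the case $V=0$ with a pure hard core of diameter $1$. Assumption \ref{as} also allows ions of different diameters, and a truncated Lennard-Jones potential outside an inner hard core. A bounded $V$ can describe wall potentials or unequal activities of the two species.

In simulations one usually adds displacement moves, such as the splitting Hamiltonian moves of \cite{LLP}. Suppose these moves are exactly reversible for $\mu$, and that Algorithm \ref{alg} is chosen with a fixed positive probability at each step. Dirichlet forms add, so the gap remains at least a constant multiple of $1/|\Lambda|$.

\subsection{Charges on frozen sites}

The proof of Lemma \ref{lem:fixed} also gives an explicit bound for the Coulomb glass, with no dilution. Let finitely many points $x_i\in\R^3$ have mutual distances at least $1$. Let $0<\beta<1$ and
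\[
\pi(\tau)\propto\exp\Big[-\sum_{i<j}\frac{\beta\tau_i\tau_j}{|x_i-x_j|}+\sum_i\theta_i\tau_i\Big],\qquad\tau_i\in\{0,1\}.
\]
Take $R=1$ in Lemma \ref{lem:K} and $H=0$. Then \eqref{eq:boch1} holds with $1-K(0)=(1-\beta)e^{-\beta}$ in place of $1/2$. Hence the heat-bath dynamics with rate one per site has gap at least $(1-\beta)e^{-\beta}$, for all such positions and all fields $\theta_i$.

\begin{remark}
The threshold $z_*$ produced by the proof is very small, and we make no claim about laboratory concentrations. Equal valences are used in Lemma \ref{lem:fixed}, where every move must change the charge by the same amount. We have not treated periodic boundary conditions, the canonical ensemble, chains made of displacement moves alone, or the bias of random batch forces. We expect the mixing time in Theorem \ref{thm:mix}(ii) to be of order $|\Lambda|\log|\Lambda|$ at fixed $z$ and $\varepsilon$, but we have not proved this.
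\end{remark}

\appendix
\section{Proofs of Lemmas \ref{lem:K} and \ref{lem:H}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:K}]
We use the turning bands representation \cite{Mat}. Let $t=\beta/R<1$. The value of $K(0)$ follows from $K(R)=1-e^{-t}$ and $K'(R)=-te^{-t}/R$.

The function $h(r)=(rK(r))'$ is continuous. On $[0,R]$ it is affine with slope $-2te^{-t}/R$. For $r>R$,
\[
h(r)=1-e^{-\beta/r}\Big(1+\frac\beta r\Big),\qquad h'(r)=-\frac{\beta^2e^{-\beta/r}}{r^3},\qquad h''(r)=\frac{\beta^2e^{-\beta/r}(3r-\beta)}{r^5}>0 .
\]
Also $h'(R+)=-t^2e^{-t}/R\ge h'(R-)$. So $h$ is convex and decreases to $0$. By P\'olya's criterion, $h(|\cdot|)$ is positive definite on $\R$.

If $\mathbf n$ is uniform on the unit sphere of $\R^3$, then $|\mathbf n\cdot x|$ is uniform on $[0,|x|]$. Hence $K(|x|)=|x|^{-1}\int_0^{|x|}h$ is the average of the positive definite functions $x\mapsto h(|\mathbf n\cdot x|)$.
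\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:H}]
We use the tree-graph inequality of \cite[Proposition 1]{PY}. Let $a_{kl}\in(-\infty,\infty]$ satisfy $\sum_{\{k,l\}\subset I}a_{kl}\ge-B|I|$ for every $I\subset\{1,\dots,n\}$. Then
\[
\Big|\sum_{\text{connected graphs}}\ \prod_{\text{edges }kl}(e^{-a_{kl}}-1)\Big|\le e^{Bn}\sum_{\text{trees}}\ \prod_{\text{edges }kl}(1-e^{-|a_{kl}|}),
\]
where the graphs and trees have vertex set $\{1,\dots,n\}$. It is stated in \cite{PY} for the values of a stable pair potential, and the proof there uses only the hypothesis above.

By \eqref{eq:W} it applies to $a_{kl}=\phi_2(\xi_k,\xi_l)$ with $B=C$. Call the sum over connected graphs $u_n(\xi_1,\dots,\xi_n)$. There are $n^{n-2}$ trees, and only edges shorter than $R$ contribute. Also $e^{-W(\xi_k,\eta)}\le C$. So for small $\lambda$ the Mayer series
\[
H(\eta)=\sum_{n\ge1}\frac{\lambda^n}{n!}\int_{S^n}u_n(\xi_1,\dots,\xi_n)\prod_{k=1}^ne^{-W(\xi_k,\eta)}\,d\xi_1\cdots d\xi_n
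\]
converges absolutely. Moreover, the region where some $x_k$ is within distance $R$ of a given point $x$ contributes at most $(C\lambda)^n$ to the $n$th term, even with absolute values inside the integral.

Outside this region the integrand is unchanged by adding $\xi=(x,q)$ to $\eta$. This gives $|D_\xi H|\le2\sum_{n\ge1}(C\lambda)^n\le C\lambda$. For $D_\xi D_{\xi'}H$, some $x_l$ must in addition be within distance $R$ of $x'$. Where $u_n\ne0$, this forces $|x-x'|\le(n+1)R$. Hence, for small $\lambda$,
\[
|D_\xi D_{\xi'}H|\le4\sum_{n\ge1}(C\lambda)^ne^{(n+1)R-|x-x'|}\le C\lambda e^{-|x-x'|}.\qedhere
\]
\end{proof}

\end{document}
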